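# Density of Regular Grammars Learnable with Arbitrary Finite Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that must acquire arbitrary finite sets of exceptions has to give up some of its candidate grammars. We ask how many, and answer the question for the regular languages. Over three or more letters, the largest fraction of the $n$-state languages that a family can contain, while remaining identifiable in the limit from positive data under finite augmentation, is asymptotically $\sqrt{2/(\pi n)}$. A single decidable family attains this fraction as $n$ grows. Over two letters the order of growth is the same, but no family attains the same constant. The loss is due entirely to the number of exceptions being unbounded. If it is bounded by any computable function of the size of the grammar, the fraction can tend to 1.

**Keywords:** identifiability in the limit, finite augmentations, regular languages, random automata, Sperner's theorem

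## 1. Introduction

Gold (1967) showed that the regular languages are not identifiable in the limit from positive data, and Angluin (1980) characterized the indexed families that are. Rowen (n.d.) considered targets that consist of a rule-governed language together with finitely many arbitrary extra strings, and characterized the families that still admit telltale sets in this setting. The conditions are severe. As Rowen observes, they exclude even the Strictly Local families, and many familiar families would have to be cut down considerably to meet them.

This leaves open how much has to be cut. Suppose, for instance, that one grammar requires words to end in a vowel and another also allows a final nasal. A learner that tolerates any finite number of loan words cannot entertain both, since every finite sample of nasal-final words might consist of loans. Any rich family of grammars is full of such conflicts, and it is not evident that a substantial part of it can be kept.

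In this article, we measure the largest part of the regular languages that can be kept. The main results are Theorems 18, 19 and 20. Theorem 18 shows that the best fraction of the $n$-state languages has order $n^{-1/2}$, and gives the exact constant for three or more letters. Theorem 19 shows that almost all regular languages can be kept if exceptions are subject to any computable budget. Theorem 20 shows that two-letter alphabets behave differently from larger ones. Section 6 discusses what remains open.

To our knowledge, this question has not been studied. Fortnow et al. (1995) compare the sizes of learnable classes by effective measure and category, without counting grammars. The study of almost all automata, including the fact that very short strings distinguish their states, goes back to Trakhtenbrot and Barzdin (1973). Our upper bound is an application of Sperner's theorem, and the main work lies in meeting it at all sizes with one family. The analogous task for sets is impossible. Sudakov et al. (2020) show that every antichain of subsets of $\mathbb N$ contains fewer than $2^n/(n\log n)$ subsets of $\{1,\dots,n\}$ for infinitely many $n$, far below Sperner's bound.

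## 2. Preliminaries

Fix an alphabet $\Sigma$ with $k\ge2$ letters. All asymptotics are for fixed $k$. An *indexed family* is a sequence of languages with uniformly decidable membership. It is *identifiable* if some algorithm, given any enumeration of any of its languages, converges to an index for that language. A *telltale set* for $L\in\mathcal L$ is a finite $T\subseteq L$ such that no $L'\in\mathcal L$ satisfies $T\subseteq L'\subsetneq L$.

**Theorem 1 (Angluin, 1980)** *An indexed family of nonempty languages is identifiable if and only if some algorithm, given an index, enumerates a telltale set for the corresponding language.*

We follow Rowen's terminology. The family of *finite augmentations* of $\mathcal L$ is $\mathcal L^+=\{L\cup F\mid L\in\mathcal L,\ F\text{ finite}\}$. Two languages are *finitely distinct* if $L\triangle L'$ is finite. We also call them *comparable* if at least one of $L-L'$ and $L'-L$ is finite. A family is *MF Distinct* if any two comparable members are finitely distinct. It is *FD Nested* if each language in $\mathcal L^+$ includes only finitely many members of $\mathcal L$.

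**Theorem 2 (Rowen, n.d., Theorem 14)** *Every language in $\mathcal L^+$ has a telltale set if and only if $\mathcal L$ is MF Distinct and FD Nested.*

Our deterministic finite automata (DFAs) are complete, have all states accessible from the start state $q_0$, and are counted up to isomorphism. A DFA consists of a *skeleton* (its states, start state and transitions) and a *labeling* of the states as accepting or rejecting. Let $s_n$ be the number of $n$-state skeletons. Skeletons have no nontrivial automorphisms, so there are $2^ns_n$ DFAs with $n$ states. We write $pu$ for the state reached from $p$ by the string $u$, and $L_p$ for the language accepted from $p$.

As in Badr et al. (2009), the *kernel* is the set of states reached from $q_0$ by infinitely many strings, and the other states form the *preamble*. No transition leaves the kernel, and the preamble contains no cycle. Two distinct states $p,q$ are *twins* if $pa=qa$ for every letter $a$.

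Let $\omega$ be the positive root of $1-\omega=e^{-k\omega}$, so that $3/4<\omega<1$. Put
$$\gamma=1\ \text{ for } k\ge3,\qquad \gamma=e^{-\omega^2/4}\approx0.853\ \text{ for } k=2.$$
A *random table* on $N$ states has a fixed start state, and the targets of its $kN$ transitions are independent and uniform. Let $\rho_N(m)$ be the probability that exactly $m$ of its states are accessible. Part (a) below follows from the local limit theorem of Carayol and Nicaud (2012). Part (b) is due to Bassino et al. (2012), who call a pair of twins an M-motif.

**Theorem 3** *(a) $\rho_N(m)=\Theta(N^{-1/2})$, uniformly for $|m-\omega N|\le2$.*

*(b) The fraction of $n$-state DFAs that are minimal tends to $\gamma$. The fraction of $n$-state skeletons that are twin-free tends to $\gamma^2$.*

From now on $N=\lceil n/\omega\rceil$. Each $m$-state skeleton is the accessible part of a random table with the same probability, $(N-1)\cdots(N-m+1)N^{-km}$. By (a), an event of probability $x$ for the accessible part therefore has probability $O(x\sqrt n)$ for a uniform $n$-state skeleton. We call this device, used in both of those papers, *transfer*. Comparing $\rho_N(n+1)$ with $\rho_N(n)$ also gives
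$$s_{n+1}/s_n=\Theta(n^{k-1}).\tag{1}$$

We need two more classical facts. By Sperner (1928), an antichain of subsets of an $m$-element set has at most $\sigma_m2^m$ members, where
$$\sigma_m=2^{-m}\binom m{\lfloor m/2\rfloor}\sim\sqrt{\frac2{\pi m}}.$$
By McDiarmid (1989), if a function of independent random variables changes by at most $c_i$ when the $i$th variable changes, then it deviates from its mean by $\eta$ or more with probability at most $2\exp(-2\eta^2/\sum_i c_i^2)$.

## 3. Formalizing the Cost of Exceptions

We measure a family by how many regular languages of each size it contains.

**Definition 4 (Density)** *Let $\mathcal R_n$ be the set of languages whose minimal DFA has exactly $n$ states. The density of $\mathcal L$ at $n$ is $d_n(\mathcal L)=|\mathcal L\cap\mathcal R_n|/|\mathcal R_n|$.*

To see which part of the cost comes from the exceptions being unlimited in number, we also consider a limited version.

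**Definition 5 (Budgeted Augmentations)** *For $b:\mathbb N\to\mathbb N$, let*
$$\mathcal L^{+b}=\{L\cup F\mid n\ge1,\ L\in\mathcal L\cap\mathcal R_n,\ |F|\le b(n)\}.$$

The following example shows both where our bound comes from and why it is hard to attain.

**Example 1 (The Clock Family)** For $X\subseteq\{0,\dots,m-1\}$, let $C_{m,X}$ be the set of strings whose length modulo $m$ lies in $X$. For fixed $m$ these languages form a finite family, which is identifiable. But if $X\subsetneq Y$, then $C_{m,Y}$ is $C_{m,X}$ with infinitely many strings added. So a subfamily is MF Distinct exactly when its sets $X$ form an antichain. The best choice keeps the sets of size $\lfloor m/2\rfloor$, a fraction $\sigma_m$ of the whole.

These best choices conflict when $m$ varies. We would keep both $C_{3,\{0\}}$ and $C_{6,\{0,1,3\}}$, although the second is the first with infinitely many strings added.

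We must therefore control inclusions between automata with unrelated skeletons and unrelated sizes. The next section does so after discarding a vanishing fraction of all automata.

## 4. Tame Skeletons and Generic Automata

In a typical DFA, every state accepts about half of the strings of a suitable length, and different states disagree on a fixed fraction of those strings. Two nested sets that each contain about half of the strings are almost equal. We will see that this forces comparable languages to have almost the same automaton.

### 4.1. Tame Skeletons

The structure of a random table outside its largest strongly connected component is studied by Cai and Devroye (2017). We need only a crude fact of this kind, but with a very small probability of failure.

**Lemma 6** *The fraction of $n$-state skeletons whose preamble has at least $\sqrt n$ states is $e^{-\Omega(\sqrt n)}$.*

**Proof** Let $h=\lceil\sqrt n\rceil$. In such a skeleton, let $P$ be the first $h$ states in a topological order of the preamble. No transition enters $P$ from outside. Hence $P=\{q_0v\mid v\in V\}$ for some prefix-closed set $V$ of $h$ strings. Such sets are $k$-ary trees with $h$ nodes, so there are at most $\binom{kh}h$ of them.

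Fix $V$, and define $P$ by the same formula in a random table. Reveal the transitions leaving $P$ first. Then reveal, one at a time, the transitions leaving the other states discovered so far. Suppose that $|P|=h$, that exactly $n$ states are accessible, and that no accessible state outside $P$ has a transition into $P$. Then the second phase has $k(n-h)$ steps, and each misses $P$. Since $(n-h)/N\to\omega>3/4$, for large $n$ this has probability at most
$$(1-h/N)^{k(n-h)}\le e^{-3kh/4}.$$
The sum over $V$ is at most $(4e^{-3/2})^h$ for $k=2$, and at most $(ke^{1-3k/4})^h$ for $k\ge3$. Both are below $0.9^h$. Transfer completes the proof. ∎

A *search to depth $j$* from a set of states $P$ starts with $P$ marked as seen. It examines, in breadth-first order, every transition whose source is at distance less than $j$ from $P$. A transition is a *collision* if its target has already been seen. The other examined transitions form a forest with roots $P$, in which depth equals distance from $P$.

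Let $\ell(m)$ be the least positive integer $\ell$ with $k^\ell\ge(\ln m)^2$.

**Definition 7 (Tame)** *An $n$-state skeleton is Tame if its preamble has fewer than $\sqrt n$ states and, for every set $P$ of one or two states, the search to depth $\ell(n)$ from $P$ has at most $|P|$ collisions.*

The next argument adapts the collision counting of Bassino et al. (2012).

**Lemma 8** *The fraction of $n$-state skeletons that are Tame tends to 1.*

**Proof** In a random table, a search examines at most $B=4k^{\ell(n)}=O(\ln^2n)$ transitions. Given the earlier ones, each is a collision with probability at most $(B+2)/N$. So there are more than $|P|$ collisions with probability at most $(B(B+2)/N)^{|P|+1}$. Summing over the at most $N$ singletons and $N^2$ pairs gives $O(\ln^{12}n/n)$. This is still $o(1)$ after transfer, and Lemma 6 handles the preamble. ∎

**Lemma 9** *Consider a Tame $n$-state skeleton, and let $1\le\ell\le\ell(n)$.*

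*(a) For any states $p,r$, at most $\ell+1$ strings $u\in\Sigma^\ell$ satisfy $pu=r$.*

*(b) If $p\ne q$ are not twins, then $pu\ne qu$ for at least a quarter of the strings $u\in\Sigma^\ell$.*

**Proof** For (a), search from $\{p\}$. There is at most one collision, and paths within a tree are unique. So a path of length $\ell$ from $p$ to $r$ is determined by how many times it uses the collision.

For (b), search from $\{p,q\}$. If the paths labeled $u$ from $p$ and from $q$ both avoid collisions, then they end in different trees, so $pu\ne qu$. To each collision associate the string $va$, where $v$ labels the forest path to its source and $a$ is its letter. If either path uses a collision, then $u$ begins with the string associated with the first collision on that path. There are at most two associated strings. They are prefixes of at most three quarters of $\Sigma^\ell$, unless $k=2$ and they are the two one-letter strings.

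In that remaining case, both collisions leave roots, and they carry different letters. Choose a letter $a$ with $pa\ne qa$. One of these two transitions is in the forest, say the one from $p$. For every $w\in\Sigma^{\ell-1}$, the state $paw$ then lies in the subtree of $pa$ at depth $\ell$. If $qa$ is a root, then $qaw$ has depth less than $\ell$. Otherwise $qa$ is another state of depth 1, and $qaw$ lies in its subtree. Either way $paw\ne qaw$, which accounts for half of $\Sigma^\ell$. ∎

### 4.2. Generic Automata

For a language $X$, put $\mu_j(X)=|X\cap\Sigma^j|/k^j$. Call a labeling *Proper* if any two twins have different labels, and let $\operatorname{pr}(S)$ be the number of Proper labelings of a skeleton $S$. If $\operatorname{pr}(S)>0$, then no state has two twins, and $\operatorname{pr}(S)=2^{n-t}$, where $t$ is the number of pairs of twins. Every minimal DFA is Properly labeled.

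**Definition 10 (Generic)** *Consider a DFA with $n$ states, $\kappa$ of them in the kernel, and let $\ell=\ell(\kappa)$. It is Generic if:*

1. *its labeling is Proper and $n\le2\kappa$;*
2. *$|\mu_\ell(L_p)-1/2|\le1/50$ for every state $p$; and*
3. *$\mu_\ell(L_p\triangle L_q)\ge1/10$ whenever $p\ne q$ are not twins.*

*Let $\mathcal G$ be the family of languages of Generic DFAs.*

Genericity is decidable. A Generic DFA is minimal by conditions 1 and 3, and its language is nonempty by condition 2.

**Lemma 11** *Uniformly over Tame $n$-state skeletons, only $o(2^n/n)$ Proper labelings fail to be Generic.*

**Proof** Tameness gives $n\le2\kappa$ for $n\ge4$. Label the states by independent fair coins. Each $\mu_\ell(L_p)$ has mean $1/2$. By Lemma 9(b), each quantity in condition 3 has mean at least $1/8$, which exceeds $1/10+1/50$.

Fix one of these at most $n^2$ quantities. Relabeling a state $r$ changes it by at most the fraction $c_r$ of strings $u\in\Sigma^\ell$ with $r\in\{pu,qu\}$, where we take $q=p$ for condition 2. We have $\sum_rc_r\le2$, and Lemma 9(a) gives $c_r\le2(\ell+1)k^{-\ell}$. Thus
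$$\sum_rc_r^2\le4(\ell+1)k^{-\ell}=O(\ln\ln n/\ln^2n).$$
By McDiarmid's inequality, the probability that any of the quantities deviates from its mean by $1/50$ or more is at most $2n^2\exp(-\Omega(\ln^2n/\ln\ln n))=o(1/n)$. ∎

**Lemma 12** *We have $d_n(\mathcal G)\to1$ and $|\mathcal R_n|\sim\sum_S\operatorname{pr}(S)\sim\gamma2^ns_n$, where $S$ ranges over $n$-state skeletons.*

**Proof** Generic DFAs are minimal, and minimal DFAs are Properly labeled. By Lemmas 8 and 11, only $o(2^ns_n)$ Properly labeled DFAs are not Generic. By Theorem 3(b), $|\mathcal R_n|\sim\gamma2^ns_n$. ∎

We can now prove the central lemma. It involves no probability, and holds for every pair of Generic DFAs.

**Lemma 13** *Let $A$ and $A'$ be Generic DFAs whose languages $L$ and $L'$ are comparable. Let $R$ be the set of pairs of states that equal $(q_0u,q_0'u)$ for infinitely many strings $u$.*

*(a) Neither DFA has more than four times as many states as the other.*

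*(b) If both are twin-free, then $R$ is a bijection between their kernels.*

**Proof** Let the kernels be $K$ and $K'$. By symmetry assume $|K'|\le|K|$, and put $\ell=\ell(|K|)$. We have $R\subseteq K\times K'$, and by the pigeonhole principle $R$ projects onto both $K$ and $K'$.

In any DFA, $\mu_{j+1}(L_p)$ is the average of $\mu_j(L_{pa})$ over the letters $a$. So condition 2 passes to all greater lengths. In particular, it holds at length $\ell$ in both automata.

Take $(p,p')\in R$. If $L-L'$ is finite, then $L_p\subseteq L'_{p'}$, because a string $v\in L_p-L'_{p'}$ would give infinitely many strings $uv\in L-L'$. Likewise, if $L'-L$ is finite, then $L'_{p'}\subseteq L_p$. In either case,
$$\mu_\ell(L_p\triangle L'_{p'})=|\mu_\ell(L_p)-\mu_\ell(L'_{p'})|\le1/25.$$
If $(q,p')$ is also in $R$, it follows that $\mu_\ell(L_p\triangle L_q)\le2/25<1/10$. By condition 3, $p$ and $q$ are equal or are twins.

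Each state of $K'$ thus has at most two partners, so $|K'|\le|K|\le2|K'|$. Together with condition 1, this proves (a). If $A$ is twin-free, each state of $K'$ has exactly one partner. Then $R$ defines a map from $K'$ onto $K$, which is a bijection because $|K'|\le|K|$. ∎

## 5. Dense Identifiable Families

### 5.1. Arbitrary Augmentations

We begin with the upper bound.

**Lemma 14** *If $\mathcal L$ is MF Distinct, then $d_n(\mathcal L)\le(1+o(1))\sigma_n$.*

**Proof** For an $n$-state skeleton $S$, let $c(S)$ count the Proper labelings whose language is in $\mathcal L$. Then $|\mathcal L\cap\mathcal R_n|\le\sum_Sc(S)$.

First consider the skeletons with at least $\sqrt n$ preamble states or at least $\sqrt n$ pairs of twins. By Lemma 6 and the formula for $\operatorname{pr}(S)$, they have only $e^{-\Omega(\sqrt n)}2^ns_n$ Proper labelings in total.

In any other skeleton, at least $n-3\sqrt n$ states lie in the kernel and have no twin. Call these states free, and fix a Proper labeling of the rest. Changing a free state from rejecting to accepting adds infinitely many strings to the language. So the sets of accepting free states that give languages in $\mathcal L$ form an antichain. By Sperner's theorem, uniformly over these skeletons,
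$$c(S)\le(1+o(1))\,\sigma_n\operatorname{pr}(S).\tag{2}$$
Sum over $S$ and apply Lemma 12. ∎

The choice that failed in Example 1 succeeds for twin-free Generic automata.

**Definition 15 (Balanced)** *A DFA is Balanced if it is Generic and twin-free, and exactly $\lfloor\kappa/2\rfloor$ of its $\kappa$ kernel states are accepting. Let $\mathcal B$ be the family of languages of Balanced DFAs.*

**Lemma 16** *$d_n(\mathcal B)\sim\gamma\sigma_n$.*

**Proof** By Theorem 3(b) and Lemma 8, there are $(\gamma^2+o(1))s_n$ Tame twin-free skeletons. Each has $\sigma_\kappa2^n\sim\sigma_n2^n$ labelings with $\lfloor\kappa/2\rfloor$ accepting kernel states. By Lemma 11, all but $o(2^n/n)$ of these are Generic.

There are $o(s_n)$ skeletons that are not Tame. Each has $O(\sigma_n2^n)$ Balanced labelings, since such labelings require $\kappa\ge n/2$. Hence $|\mathcal B\cap\mathcal R_n|\sim\gamma^2\sigma_n2^ns_n$. Divide by $|\mathcal R_n|\sim\gamma2^ns_n$. ∎

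**Lemma 17** *$\mathcal B$ is MF Distinct, and $\mathcal B^+$ is identifiable.*

**Proof** Let $L,L'\in\mathcal B$ with $L-L'$ finite, and take the bijection $R$ of Lemma 13(b). If $(p,p')\in R$ and $p$ is accepting, then so is $p'$, as otherwise $L-L'$ would be infinite. The kernels have the same size, and hence the same number of accepting states. So $R$ pairs only states with equal labels. All but finitely many strings lead to a pair in $R$, so $L\triangle L'$ is finite. This proves that $\mathcal B$ is MF Distinct.

For identification we use Rowen's Exceptional Core strategy, and check that it is effective here. Index $\mathcal B^+$ by pairs consisting of a Balanced DFA and a finite set. Let $M=L\cup F$, where $L\in\mathcal B\cap\mathcal R_n$. Let $C$ be the intersection of the members of $\mathcal B$ that are comparable with $L$. By Lemma 13(a), these members have at most $4n$ states. Comparability of regular languages is decidable, so we can list them and compute a DFA for $C$. Each is finitely distinct from $L$, so $T=M-C$ is a finite set that we can compute.

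Suppose $T\subseteq M'\subseteq M$, where $M'=L'\cup F'$ with $L'\in\mathcal B$. Then $L'-L\subseteq F$, so $L'$ is comparable with $L$, and $C\subseteq L'$. Thus $M\subseteq C\cup T\subseteq M'$. So $T$ is a telltale set for $M$, and Theorem 1 applies. ∎

These lemmas give our main result.

**Theorem 18** *If $\mathcal L$ is an indexed family and $\mathcal L^+$ is identifiable, then*
$$d_n(\mathcal L)\le(1+o(1))\sqrt{\frac2{\pi n}}.$$
*The family $\mathcal B^+$ is identifiable, and $d_n(\mathcal B)\sim\gamma\sqrt{2/(\pi n)}$. In particular, $\mathcal B$ attains the upper bound whenever $k\ge3$.*

**Proof** By Theorems 1 and 2, $\mathcal L$ is MF Distinct, so Lemma 14 gives the bound. (The necessity of telltale sets is unaffected if $\mathcal L$ contains the empty language.) The remaining claims are Lemmas 16 and 17. ∎

### 5.2. Budgeted Augmentations

One might suspect that the loss in Theorem 18 is a cost of positive data, or of having exceptions at all. The next theorem rules out both explanations. It includes the case $b=0$, where there are no exceptions.

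**Theorem 19** *We have $d_n(\mathcal G)\to1$, and $\mathcal G^{+b}$ is identifiable for every computable function $b$.*

**Proof** The density is given by Lemma 12. Index $\mathcal G^{+b}$ by pairs consisting of a Generic DFA and a finite set within its budget. Let $M=L\cup F$, where $L\in\mathcal G\cap\mathcal R_n$. For every $m\le4n$ and every $L'\in\mathcal G\cap\mathcal R_m$, choose the first $b(m)+1$ strings of $M-L'$ in length-lexicographic order, or all of them if there are fewer. The chosen strings form a finite set $T\subseteq M$ that we can compute.

Suppose $T\subseteq M'\subseteq M$, where $M'=L'\cup F'$, $L'\in\mathcal G\cap\mathcal R_m$ and $|F'|\le b(m)$. Then $L'-L$ is finite, so $m\le4n$ by Lemma 13(a). The strings chosen for $L'$ all lie in $F'$. There are therefore at most $b(m)$ of them, so they make up all of $M-L'$. Hence $M\subseteq M'$, and Theorem 1 applies. ∎

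### 5.3. Two-Letter Alphabets

For $k=2$, a constant fraction of minimal DFAs have twins, and $\mathcal B$ omits all of them. Some loss here is unavoidable. A pair of twins behaves like a single state that is only partly accepting, and this creates conflicts between sizes $n$ and $n+1$. We count these conflicts with the random chain argument of Lubell (1966).

**Theorem 20** *Let $k=2$. If $\mathcal L$ is an indexed family and $\mathcal L^+$ is identifiable, then $\liminf_n d_n(\mathcal L)\sqrt{\pi n/2}<1$.*

**Proof** As before, $\mathcal L$ is MF Distinct. By Lemma 14, it suffices to derive a contradiction from $d_n(\mathcal L)\sim\sigma_n$. Put $\epsilon=1/1000$. Call an $n$-state skeleton *deficient* if it has at most one pair of twins and $c(S)<(1-\epsilon)\sigma_n\operatorname{pr}(S)$. If there are $D_n$ deficient skeletons, then summing (2) as in Lemma 14 gives
$$|\mathcal L\cap\mathcal R_n|\le(1+o(1))\sigma_n|\mathcal R_n|-\epsilon\sigma_n2^{n-1}D_n.$$
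Hence $D_n=o(s_n)$.

Call a state a *junction* if at least two transitions from kernel states enter it. In a Tame skeleton, $2\kappa$ transitions leave kernel states, and at most $\kappa$ of them enter non-junctions. So for large $n$ the junctions receive at least $\kappa\ge N/2$ transitions. In a random table, the probability that some set of at most $N/100$ states receives at least $N/2$ transitions is at most $2^N2^{2N}100^{-N/2}=(4/5)^N$. By transfer, almost all Tame skeletons have at least $n/100$ junctions. Let $\mathcal S$ be the set of $n$-state skeletons that are Tame, twin-free, not deficient, and have at least $n/100$ junctions. Then $|\mathcal S|=\Omega(s_n)$.

For $S\in\mathcal S$ and a junction $q$, choose a transition $e_q$ from a kernel state into $q$. Redirect it to a new state $q'$, and then give $q'$ the same outgoing transitions as $q$. The strings that reach $q'$ are those whose last transition in $S$ was $e_q$. Call this set $E_q$. It is infinite, and infinitely many strings still reach $q$. Every other state is reached by the same strings as before. We obtain an $(n+1)$-state skeleton $S_q$.

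Merging $q$ with $q'$ sends twins to equal states or twins. Since $S$ is twin-free, $q$ and $q'$ are the only twins in $S_q$, so $S_q$ determines the pair $(S,q)$. By (1), $D_{n+1}=o(ns_n)$. Thus, for large $n$, some $S\in\mathcal S$ has a set $J$ of at least $n/200$ junctions $q$ for which $S_q$ is not deficient. Fix this $S$, with kernel $K$ of size $\kappa\sim n$.

For $X\subseteq K$, let $W(X)$ be the set of strings that reach $X$ in $S$. Call a language *occupied* if it is finitely distinct from a member of $\mathcal L$. Since $S$ is not deficient, $W(X)$ is occupied for at least $(1-\epsilon)\sigma_n2^\kappa$ sets $X$.

For $q\in J$, at least $(1-\epsilon)\sigma_{n+1}2^n$ Proper labelings of $S_q$ give languages in $\mathcal L$. By Sperner's theorem applied to $K-\{q\}$, at most $\sigma_{\kappa-1}2^{n-1}$ of them make $q$ accepting. The others make $q'$ accepting and $q$ rejecting. So $W(X)\cup E_q$ is occupied for at least $(1-2\epsilon-o(1))\sigma_n2^{\kappa-1}$ sets $X\subseteq K-\{q\}$.

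Now order $K$ uniformly at random. Take the languages $W(X)$ for all initial segments $X$. For each $q\in J$, also take $W(X)\cup E_q$, where $X$ is the set of states before $q$. These languages form a chain in which every step adds infinitely many strings. Since $\mathcal L$ is MF Distinct, at most one of them is occupied.

On the other hand, a given $X$ is an initial segment with probability at least $1/(\sigma_\kappa2^\kappa)$. A given $X\subseteq K-\{q\}$ is the set of states before $q$ with probability at least $1/(\kappa\sigma_{\kappa-1}2^{\kappa-1})$. The expected number of occupied languages in the chain is therefore at least
$$1-\epsilon+\frac{1-2\epsilon}{200}-o(1).$$
This exceeds 1 for large $n$, a contradiction. ∎

## 6. Discussion

Theorem 18 determines how many regular grammars can be learned with arbitrary finite exceptions, up to a factor $1+o(1)$ for three or more letters and up to a constant factor for two. Theorem 19 locates the source of the loss, and Theorem 20 shows that the two-letter case differs from the others.

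### 6.1. Arbitrary vs. Budgeted Exceptions

A learner with a computable bound on the number of exceptions can keep almost every grammar, however generous the bound. A learner with no bound must give up almost every grammar. Measured in information, though, the loss is small. By (1) and Lemma 12, naming an $n$-state language takes about $(k-1)n\log_2n$ bits. Naming one in $\mathcal B$ takes only $\frac12\log_2n+O(1)$ fewer.

### 6.2. Applications to Parameterized Families

Rowen suggests parameterization as a way to build families that tolerate exceptions. The argument of Example 1 limits this approach. Suppose there are $m$ binary parameters, and switching any one of them on always adds infinitely many strings and removes none. Then at most a fraction $\sigma_m$ of the settings can be kept. Theorem 18 says that for $k\ge3$ the regular languages behave as if their only such parameters were the $n$ state labels. The choice of transitions costs nothing asymptotically.

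### 6.3. Further Theoretical Work

We have not determined the best constant for two letters. The supremum of $\liminf_n d_n(\mathcal L)\sqrt{\pi n/2}$ over families with $\mathcal L^+$ identifiable lies between $0.853$ and $1$, and no family attains $1$. We have also made no claim about efficiency, and it is natural to ask whether $\mathcal B^+$ is identifiable in polynomial time from polynomial data. Finally, our density weights all $n$-state languages equally, so it says little about small structured classes. The same question can be asked within the Strictly Local languages and the other subregular classes used in phonology.
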